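# Hard-Margin Active Polynomial and Support-Vector Regression on Normalized Convex Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy, actively chosen measurements are needed to predict a non-linear function at every point of a domain. Let the domain be a convex set in $\mathbb{R}^d$ whose smallest enclosing ellipsoid is the unit ball, and let the function have norm at most one for a polynomial kernel of fixed degree $r\ge2$. For every sufficiently small constant margin, we show that the worst-case query complexity is $d^{r+1/2}$ up to polylogarithmic factors. Non-adaptive designs need order $d^{r+1}$ queries in the worst case. The bounds extend to other dot-product kernels, for explicit ranges of the margin, and to multilinear regression on products of normalized finite pools. The results concern queries rather than running time.

## 1. Introduction

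In hard-margin regression a prediction is useful if it is within $\varepsilon$ of the truth, and the learner must make a useful prediction at every data point. Hazan & Karnin (2014) showed that for a linear function on $n$ points in dimension $D$, an active learner needs only $\tilde O(D\log n/\varepsilon^2)$ noisy queries. They left open the query complexity of non-linear models, and singled out polynomial and support-vector regression.

Two examples show where this question arises. An experimenter studying a treatment with $d$ ingredients may test any mixture in a convex feasible region, and expects the ingredients to interact. A recommendation system may show any item to any user, and models the response as a bilinear function of their features.

A model of degree $r$ is linear in about $d^r$ features, and a domain in $\mathbb{R}^d$ can be replaced by a net with $\log n=O(d)$. At a constant margin, the linear theory therefore gives about $d^{r+1}$ queries. For $r=1$ this is the right answer. For $r\ge2$ it treats the features as arbitrary vectors, although they are tensor products. **Can an active learner exploit this structure, whatever the shape of the domain?**

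We show that on every normalized convex domain it can save a factor of about $\sqrt d$, and that on some it can save no more. For fixed $r\ge2$ and a sufficiently small constant margin, the results are as follows.

| Setting | Queries |
|---|---|
| Unit ball, non-adaptive | $\Omega(d^{r+1})$ |
| Ball, cube or simplex, adaptive | $\tilde O(d^r)$ |
| Worst normalized convex domain, adaptive | $\tilde\Theta(d^{r+1/2})$ |
| Worst product of $r$ normalized pools of size $n$, adaptive, $\log n\ge2\log^2d$ | $\tilde\Theta(d^r\min\{\log n,\sqrt d\})$ |

Thus the factor $\log n$ of linear regression is necessary until it reaches $\sqrt d$, and then stops growing. The hardest domains are not the largest ones: the ball contains them and is polynomially easier.

The exponent comes from a geometric dichotomy. In some directions the domain contains suitably scaled random vectors, so the learner can run a power iteration. In the others it has small Gaussian width, so uniform estimation is cheap. Pisier's $MM^*$ estimate implies that every domain splits in this way, with the two costs balanced at $\sqrt d$.

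The normalization is a real assumption. An affine map puts any convex body in the required position, but the norm of the target is then measured in the new coordinates. Our upper bounds do not cover arbitrary non-convex pools, and we do not optimize their dependence on $\varepsilon$.

### 1.1. Related work

**Experiment design:** The bound $d^{r+1}$ follows from G-optimal design (Kiefer & Wolfowitz, 1960) or volumetric spanners (Hazan et al., 2013). Katz-Samuels et al. (2020) replace the union bound by a Gaussian width, and Camilleri et al. (2021) develop designs in kernel spaces. For linear functions on the ball, order $d^2$ queries are necessary (Shamir, 2015). Van Doornmalen et al. (2026) study uniform learning of polynomials on the Boolean cube that are bounded in the supremum norm, and match adaptive lower bounds with non-adaptive algorithms. We bound the kernel norm, as in support-vector regression, and adaptivity then has a polynomial effect.

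**Active learning and bandits:** The closest works are Huang et al. (2021) and Lattimore & Hao (2021). They obtain the dimension dependence $d^r$ for optimizing certain low-rank polynomials on the unit ball. Huang et al. use the noisy power method of Hardt & Price (2014), and our bound for the ball is a modest extension of theirs. Rajaraman et al. (2024) study the initial search cost for ridge functions on the ball. For bilinear bandits with general action sets, the bounds of Jun et al. (2019) and Jang et al. (2021) correspond to $d^3$ queries. Our contribution is the upper bound for all normalized convex domains and product pools, together with the matching lower bound. In the bilinear case the latter holds even for approximately maximizing a rank-one form.

Section 4.2 builds on row sampling for low-rank approximation (Frieze et al., 2004) and on estimating a norm through its level sets (Indyk & Woodruff, 2005). Estimating a norm more cheaply than the vector itself is also used by Maiti et al. (2026).

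## 2. Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $P_E$ for the orthogonal projection onto $E$, and $g$ for a standard Gaussian vector. The notation $\tilde O$ hides factors polynomial in $\varepsilon^{-1}\log d$. Constants and exponents may depend on $r$. In statements about kernels, the kernel and $\varepsilon$ are fixed and $d$ grows.

A *query* to $f:\mathcal K\to[-1,1]$ at $x$ returns a value in $[-1,1]$ whose mean, given the past, is $f(x)$. A learner has *margin* $\varepsilon$ if it outputs $\hat f$ with $\sup_{\mathcal K}|\hat f-f|\le\varepsilon$ with probability at least $2/3$. The pointwise median of $O(\log(1/\delta))$ runs raises this probability to $1-\delta$.

**Definition 1.** *A compact subset $X$ of the unit ball of $\mathbb{R}^d$ is* round *if it supports a random vector $a$ with $\mathbf E[aa^\top]=I/d$.*

By John's theorem, a set is round whenever the unit ball is its minimum-volume enclosing ellipsoid. If such a set is convex, it also contains the origin. We consider two problems.

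**The kernel problem.** Let $k(x,y)=\sum_{j\ge0}p_j\langle x,y\rangle^j$, where $p_j\ge0$ and $\sum_j p_j=1$. The domain $\mathcal K$ is round, convex and contains the origin. The target lies in the unit ball of the kernel's Hilbert space:
$$f(x)=\sum_j\sqrt{p_j}\,\langle W_j,x^{\otimes j}\rangle,\qquad \sum_j|W_j|^2\le1,$$
where the tensors $W_j$ are symmetric. Put $\alpha_r=(\sum_{j\ge r}p_j)^{1/2}$. A polynomial kernel of degree $r$ has $\alpha_r>0=\alpha_{r+1}$.

**The multilinear problem.** The domain is $X_1\times\dots\times X_r$ for round sets $X_j\subset\mathbb{R}^d$, and $f(x_1,\dots,x_r)=\langle W,x_1\otimes\dots\otimes x_r\rangle$ with $|W|\le1$.

**Theorem 1 (Query Complexity).** *Fix $r\ge2$.*

1. *Fix a kernel and a margin with $\alpha_{r+1}<\varepsilon<\alpha_r/2$. The query complexity of the kernel problem, maximized over round convex domains containing the origin, is $\tilde\Theta(d^{r+1/2})$.*
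2. *Fix $0<\varepsilon<1/2$ and let $\log n\ge2\log^2d$. The query complexity of the multilinear problem, maximized over round sets with at most $n$ points each, is $\tilde\Theta(d^r\min\{\log n,\sqrt d\})$.*

For the exponential kernel $e^{\langle x,y\rangle-1}$ we have $\alpha_r\ge\sqrt{r+1}\,\alpha_{r+1}$, so the range in part 1 is non-empty for every $r\ge4$. Section 4 proves the upper bounds and Section 5 the lower bounds.

A random vector $\xi$ is *$\sigma$-subgaussian* if $\mathbf Ee^{\langle\xi,v\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v$. Our multilinear algorithms allow any conditionally $1$-subgaussian noise. They may also query any convex combination of signed product points: sample one term, query it, and average two such trials. We may therefore replace each $X_j$ by its symmetric convex hull.

### 2.1. Splitting a convex body

For a symmetric convex body $X$, let $\|\cdot\|_X$ be the norm whose unit ball is $X$. For a set $\mathcal T$, let $\omega(\mathcal T)=\mathbf E\sup_{v\in\mathcal T}\langle g,v\rangle$. We use three known facts, in which $C$ is a universal constant.

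- **The $MM^*$ estimate** of Figiel, Tomczak-Jaegermann and Pisier (Pisier, 1989, Chapters 2–3). For every symmetric convex body $X\subset\mathbb{R}^d$, $d\ge2$, there is an invertible $U$ with $\mathbf E\|Ug\|_X\cdot\omega(U^{-1}X)\le Cd\log d$.
- **Talagrand's comparison** (Vershynin, 2018, Chapter 8). If $\xi$ is $\sigma$-subgaussian, then $\mathbf E\sup_{v\in\mathcal T}\langle\xi,v\rangle\le C\sigma\,\omega(\mathcal T)$.
- **Chevet's inequality** (same source). For symmetric subsets $\mathcal S,\mathcal T$ of the unit ball, $\omega(\{u\otimes v:u\in\mathcal S,v\in\mathcal T\})\le C(\omega(\mathcal S)+\omega(\mathcal T))$.

Define
$$\kappa(X)=1+\min_E\Big\{\tfrac1d\big(\mathbf E\|P_Eg\|_X\big)^2+\omega(P_{E^\perp}X)^2\Big\},$$
where $E$ ranges over subspaces. For any round set, $\kappa$ refers to its symmetric convex hull.

**Lemma 2.** *Every round set has $\kappa=O(\sqrt d\log d)$. A round set of $n$ points has $\kappa=O(\log n)$.*

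*Proof.* By polar decomposition, the matrix $U$ above may be taken positive definite. Rescale it so that $\mathbf E\|Ug\|_X=\sqrt d\,\omega(U^{-1}X)$. Then $\omega(U^{-1}X)^2\le C\sqrt d\log d$.

Let $E$ be spanned by the eigenvectors of $U$ with eigenvalue at least one. Then $P_E\preceq U^2$ and $P_{E^\perp}\preceq U^{-2}$. By Jensen's inequality, the mean of a convex function of a centered Gaussian increases with the covariance. Hence both terms in the definition of $\kappa$ are at most $C\sqrt d\log d$. For the second claim take $E=\{0\}$. □

Taking $E=\mathbb{R}^d$ gives $\kappa=O(\log d)$ for the ball and the inscribed cube. The second claim covers the simplex. We also note that a round symmetric convex body satisfies
$$\|z\|_X\le\sqrt d\,|z|,\tag{1}$$
because $z=d\,\mathbf E[\langle a,z\rangle a]$ and $\mathbf E|\langle a,z\rangle|\le|z|/\sqrt d$.

**Lemma 3.** *Suppose $\langle z,\cdot\rangle$ can be queried on a round subset of $\mathbb{R}^D$. With $O(D/\sigma^2+D\log D)$ queries one obtains $\hat z$ such that $\hat z-z$ is $\sigma$-subgaussian. Consequently, $O(D\,\omega(\mathcal T)^2/\varepsilon^2+D\log D)$ queries suffice to learn $\langle z,\cdot\rangle$ with margin $\varepsilon$ on any symmetric set $\mathcal T$.*

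*Proof.* By the matrix Chernoff bound, some list of $O(D\log D)$ points of the set has empirical second moment at least $I/(2D)$. Query these points equally often, $N$ times in total. The least-squares error is $\sqrt{2D/N}$-subgaussian. Talagrand's comparison and Markov's inequality give the consequence. □

In particular, $\tilde O(d^2)$ queries recover a vector in $\mathbb{R}^d$ to Euclidean error $\varepsilon^{O(1)}$.

## 3. A lower bound for non-adaptive regression

We first show that no fixed design, even a random one, attains the bound of Theorem 1.

**Theorem 4.** *If $\varepsilon<\alpha_r/2$, every non-adaptive learner for the kernel problem on the unit ball needs $\Omega(d^{r+1})$ queries.*

*Proof.* Take $\theta$ uniform on the sphere and let $f(x)=\alpha_r^{-1}\sum_{j\ge r}p_j\langle\theta,x\rangle^j$. This function has norm at most one, $f(\theta)=\alpha_r$, and $|f(x)|\le|\langle\theta,x\rangle|^r$.

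Let the responses be random signs. A sign with mean $\mu$ has relative entropy at most $\mu^2$ from a fair sign. Since the design is independent of $\theta$, the mutual information between $\theta$ and $N$ responses is $O(N/d^r)$.

When the learner succeeds, an approximate maximizer $\hat x$ of $\hat f$ has $f(\hat x)\ge(\alpha_r-2\varepsilon)/2$, and so $|\langle\theta,\hat x\rangle|=\Omega(1)$. A fixed $\hat x$ has this property with probability $e^{-\Omega(d)}$. Fano's inequality gives $N/d^r=\Omega(d)$. □

## 4. Our solution

In this section we prove the following. Together with Lemma 2, it gives the upper bounds of Theorem 1.

**Theorem 5.** *Fix $r\ge2$.*

1. *For every $\varepsilon\in(0,1)$, the multilinear problem on round sets can be solved with $\tilde O\big((\kappa(X_1)+\kappa(X_2))\,d^r\big)$ queries.*
2. *For a fixed kernel and fixed $\varepsilon>\alpha_{r+1}$, the kernel problem on a round convex domain $\mathcal K$ containing the origin can be solved with $\tilde O(\kappa(\mathcal K)\,d^r)$ queries.*

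The main case is a bilinear form $x^\top Wy$ on round symmetric convex bodies $X$ and $Y$. Let $\kappa=\kappa(X)+\kappa(Y)$, and let $E,E'$ be subspaces attaining the two minima.

We first remove a few directions from $E$ and $E'$ so that $P_EWP_{E'}$ becomes negligible. Each remaining block of $W$ then has at least one side of small width. On such a side we can find a few points whose images under $W$ approximately span all the others, and we measure those images accurately. The same spanning argument adds further tensor factors at a cost of $d$ each.

### 4.1. Finding heavy directions

Let $G=E\oplus E'\subset\mathbb{R}^{2d}$, let $\mathcal X=X\times Y$, and put
$$A=P_G\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}P_G.$$
Then $A$ is symmetric, $|A|^2\le2$, and $\|A\|=\|P_EWP_{E'}\|\le1$. Every $1$-subgaussian vector $\xi$ in $G$ satisfies
$$\mathbf E\|\xi\|_{\mathcal X}=O(\sqrt{\kappa d}),\qquad \mathbf E|A\xi|^2\le2.\tag{2}$$
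Both bounds remain valid when $E,E'$ are replaced by smaller subspaces.

A power iterate need not lie in a small multiple of $\mathcal X$, and applying $A$ to it may then be expensive. We therefore project each iterate onto a set of inexpensive vectors. That set contains the noise with high probability, so any large part removed by the projection must be correlated with the signal.

For $\eta\in(0,1)$, set
$$T=\lceil C_2\log(d/\eta)\rceil,\qquad \lambda=\frac{\eta^2}{60},\qquad \delta=\frac{\lambda}{4T},\qquad L=\sqrt{200T},$$
$$\beta=\frac{16L}{\lambda\eta\delta},\qquad R=C_1\sqrt d\,(T\sqrt\kappa+\beta).$$
Here $C_1$ is a large constant, and $C_2$ is large enough that $2^{T-2}\beta\eta>6R$. Such a constant exists because $\kappa=O(d)$.

**Algorithm 1 Heavy$(E,E',\eta)$**

1. Let $\mathcal C=G\cap R\mathcal X$ and $v_0=P_Gg$. If $v_0\notin\mathcal C$, return an empty list.
2. For $t=1,\dots,T$:
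   - Obtain $u_t=\beta Av_{t-1}+\xi_t$, where $\xi_t\in G$ is conditionally $1$-subgaussian.
   - Let $v_t$ be the point of $\mathcal C$ nearest to $u_t$, and let $e_t=u_t-v_t$.
3. Return $e_1,\dots,e_T$.

Both halves of $v_{t-1}/R$ are legal query arguments. Two applications of Lemma 3 with $\sigma=1/(\beta R)$ therefore produce $u_t$. The total cost is $\tilde O(\kappa d^2)$ when $\eta=\varepsilon^{O(1)}$.

**Lemma 6.** *If $\|A\|\ge\eta$, then with probability at least $1/2$ the span of the output contains a unit vector $e$ with $|Ae|\ge\delta\lambda/2$.*

*Proof.* Let $u$ be a unit eigenvector of $A$ whose eigenvalue has modulus at least $\eta$. The event $|\langle v_0,u\rangle|\ge1/2$ has probability above $0.6$. By (2) and Markov's inequality, with probability at least $0.95$,
$$v_0\in\mathcal C,\qquad |Av_0|\le15,\qquad \xi_t\in\tfrac12\mathcal C\ \text{ and }\ |A\xi_t|\le L\ \text{ for all }t.$$
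Assume both events. Write $\mu_t=\beta Av_{t-1}$ and $\phi(z)=|Az|/|z|$. Cauchy–Schwarz gives $\phi(Az)\ge\phi(z)$. Also, $|z'-z|\le\delta|z|$ implies $\phi(z')\ge\phi(z)-2\delta$.

Initially $\beta\eta/2\le|\mu_1|\le15\beta$ and $\phi(\mu_1)\ge\eta^2/30=2\lambda$. By (1), $\mu_1\in\mathcal C/2$, so $e_1=0$.

We claim that if $|e_s|\le\delta|\mu_s|$ for all $s<t$, then
$$\phi(\mu_t)\ge2\lambda-4\delta(t-1),\qquad |\mu_t|\ge2^{t-2}\beta\eta.\tag{3}$$
For the step from $t-1$ to $t$, put $z=\mu_{t-1}-e_{t-1}$. Then $|z|\ge|\mu_{t-1}|/2$ and $\phi(z)\ge\phi(\mu_{t-1})-2\delta\ge\lambda$. In particular $|Az|\ge\lambda\beta\eta/4$, so
$$\mu_t=\beta(Az+A\xi_{t-1}),\qquad |A\xi_{t-1}|\le L\le\tfrac\delta4|Az|.\tag{4}$$
It follows that $\phi(\mu_t)\ge\phi(z)-2\delta$ and $|\mu_t|\ge\frac34\beta|Az|\ge2|\mu_{t-1}|$. This proves (3).

The vector $\mu_t-e_t=v_t-\xi_t$ is a difference of two points of $\mathcal C$, so its norm is at most $3R$. If $|e_t|\le\delta|\mu_t|$ held for all $t\le T$, we would have $|\mu_T|\le6R$, contradicting (3). Let $t\ge2$ be the first index with $|e_t|>\delta|\mu_t|$, and put $e=e_t/|e_t|$.

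Since $v_t$ is a projection onto $\mathcal C$ and $\xi_t\in\mathcal C$, we have $\langle e_t,\xi_t-v_t\rangle\le0$. Hence $\langle e,\mu_t\rangle\ge|e_t|>\delta|\mu_t|$. Combining this with (4),
$$\langle Ae,z\rangle\ge\tfrac{3\delta}4|Az|-\tfrac\delta4|Az|\ge\tfrac{\delta\lambda}2|z|.\qquad\square$$

**Corollary 7.** *Let $\eta=\varepsilon^2/3$. With $\tilde O(\kappa d^2)$ queries one can shrink $E,E'$ so that $\|P_EWP_{E'}\|\le\eta$ with probability at least $0.99$. Their orthogonal complements $F,F'$ satisfy $\omega(P_FX)^2+\omega(P_{F'}Y)^2=\tilde O(\kappa)$.*

*Proof.* Call Algorithm 1 repeatedly. After each call, replace $E$ by the orthogonal complement, within $E$, of the first halves of the returned vectors. Do the same for $E'$ with the second halves. Neither $\|A\|$ nor $|A|$ increases. A successful call decreases $|A|^2$ by at least $(\delta\lambda/2)^2$, because the new $G$ is orthogonal to $e$.

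The expected number of calls made while $\|A\|\ge\eta$ is therefore at most $16/(\delta\lambda)^2$. By Markov's inequality, $J=\lceil1600/(\delta\lambda)^2\rceil$ calls suffice. Each subspace loses at most $JT$ dimensions, which adds at most $\sqrt{JT}$ to each width. □

### 4.2. Constructing a spanner for an unknown set

The next lemma finds an approximate volumetric spanner of the image of a set under an unknown linear map. It avoids learning the map by estimating only the lengths of the images.

**Lemma 8.** *Let $Y,Z$ be symmetric convex subsets of the unit ball of a Euclidean space $H$. Suppose that, for every $\eta\in(0,1)$, linear functions of norm at most one can be learned on $Y$ with margin $\eta$ from $q\,(\eta^{-1}\log d)^{O(1)}$ queries in $Z$.*

*Let $X\subset\mathbb{R}^d$ be round, and let $B:H\to\mathbb{R}^d$ be unknown with $|B|\le1$. Using $\tilde O(dq)$ queries to $\langle x,Bz\rangle$ on $X\times Z$, one can find, with probability at least $0.97$, points $y_1,\dots,y_k\in Y$ and coefficients $c(y)\in\mathbb{R}^k$ such that*
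$$k\le9/\varepsilon^2,\qquad |c(y)|\le1,\qquad \Big|By-\sum_lc_l(y)By_l\Big|\le\varepsilon\quad\text{for all }y\in Y.$$

*Proof.* **Estimating lengths.** We first estimate $|By|^2$ to within $\theta=\varepsilon^4/256$, for all $y\in Y$ at once. Let $a$ be as in Definition 1 and put $h=\sqrt d\,B^\top a$. Then
$$\mathbf E\langle h,y\rangle^2=|By|^2,\qquad \mathbf E|h|^2\le1,\qquad |h|\le\sqrt d.$$

Since $h$ may have heavy tails, we treat each scale separately. Let $\tau_i=2^i\sqrt{\theta/3}$, and let $I$ be the first index with $\tau_I\ge\sqrt d$. For $0\le i<I$ define
$$\psi_i(s)=\min(s^2,\tau_{i+1}^2)-\min(s^2,\tau_i^2).$$
This function is $4\tau_i$-Lipschitz and vanishes on $[-\tau_i,\tau_i]$. For $|s|\le\sqrt d$, the sum $\sum_i\psi_i(s)$ is within $\theta/3$ of $s^2$.

Put $\nu=\theta/(4800I^2)$. At scale $i$, draw $k_i=\lceil(\tau_i/\nu)^2\rceil$ independent copies $a_{il}$ of $a$, and let $h_{il}=\sqrt d\,B^\top a_{il}$. Symmetrization and the Rademacher contraction inequality give
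$$\mathbf E\sup_{|y|\le1}\Big|\frac1{k_i}\sum_l\psi_i(\langle h_{il},y\rangle)-\mathbf E\psi_i(\langle h,y\rangle)\Big|\le\frac{16\tau_i}{\sqrt{k_i}}\le16\nu.$$
By Markov's inequality, with probability at least $0.98$ the following hold at every scale: this supremum is at most $\theta/(3I)$, and
$$\sum_l|h_{il}|^2\le\rho_i^2:=100Ik_i.\tag{5}$$

Apply the assumed learner to each $h_{il}/\rho_i$, with margin $\nu\tau_i/\rho_i\ge\nu^2/\sqrt{200I}$. Amplify so that the total failure probability is at most $0.01$. To simulate one of its queries at $z$, average $\lceil d/\rho_i^2\rceil$ queries at $(a_{il},z)$ and multiply by $\sqrt d/\rho_i$. Since $k_i\lceil d/\rho_i^2\rceil\le d+k_i=\tilde O(d)$, the total cost is $\tilde O(dq)$.

We now know each $s=\langle h_{il},y\rangle$ to within $\nu\tau_i$. If $|s|<\tau_i/2$, this error does not change $\psi_i(s)$. Otherwise it changes $\psi_i(s)$ by at most $4\nu\tau_i^2\le16\nu s^2$. By (5), the average at scale $i$ changes by at most $1600I\nu=\theta/(3I)$. Summing the estimated averages over the scales gives $|By|^2$ to within $\theta$.

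**Choosing the points.** By rescaling, we can now estimate $|Bu|$ to within $\varepsilon/4$ for every $u\in(4/\varepsilon)Y$. This set contains $y-\sum_{l\le k}c_ly_l$ whenever $|c|\le1$ and $k\le9/\varepsilon^2$.

Start with an empty list. While $k\le9/\varepsilon^2$, look for a point $y$ such that the estimate of $|B(y-\sum_l c_ly_l)|$ exceeds $3\varepsilon/4$ for every $|c|\le1$, and append it. If there is no such point, the list has the required property.

It remains to bound $k$. Let $M=[By_1\cdots By_k]$ and $\tau=\varepsilon/2$. An appended vector $By$ is at distance more than $\tau$ from $\{Mc:|c|\le1\}$. Hence $(By)^\top(\tau^2\mathrm{Id}+MM^\top)^{-1}By>1$, and appending it at least doubles $\det(\mathrm{Id}+MM^\top/\tau^2)$. Writing $\sigma_j$ for the singular values of $M$,
$$k\log2\le\sum_j\log(1+\sigma_j^2/\tau^2)\le\sum_j\frac{\sigma_j}\tau\le\frac{|B|\sqrt k}{\tau}.$$
Thus $k<9/\varepsilon^2$ throughout, and the loop ends because no point can be appended. □

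### 4.3. Algorithm and its analysis

**Algorithm 2 Bilinear regression**

1. Apply Corollary 7 to obtain $E,E',F,F'$, with $\eta=\varepsilon^2/3$.
2. Estimate $x^\top P_FWP_{F'}y$ on $X\times Y$ with margin $\varepsilon$, using Lemma 3.
3. Apply Lemma 8 to $B=W$, with query set $Y$ and target set $P_{F'}Y$. Write the resulting points as $P_{F'}y_l$ with $y_l\in Y$.
4. Estimate each $Wy_l$ by a vector $\hat z_l$ with error at most $\eta$. Estimate $x^\top P_EWP_{F'}y$ by $\sum_lc_l(P_{F'}y)\langle P_Ex,\hat z_l\rangle$.
5. Repeat steps 3–4 with the two sides exchanged, and return the sum of the three estimates.

*Proof of Theorem 5, part 1.* First let $r=2$. The products $x\otimes y$ form a round set in $\mathbb{R}^{d^2}$. By Chevet's inequality, the target set in step 2 has squared width $\tilde O(\kappa)$, so this step costs $\tilde O(\kappa d^2)$. In step 3, Lemma 3 supplies the required learner with $q=\tilde O(\kappa d)$, and the cost is again $\tilde O(\kappa d^2)$. Step 4 costs $\tilde O(d^2)$. Amplify steps 2 and 4 to confidence $0.99$ each, so that all steps succeed with probability above $2/3$.

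The omitted block $P_EWP_{E'}$ contributes error at most $\eta$. For step 4, observe that
$$|P_EWP_{F'}y_l-P_E\hat z_l|\le\|P_EWP_{E'}\|+|Wy_l-\hat z_l|\le2\eta.$$
Since $\sum_l|c_l|\le3/\varepsilon$, its estimate has error at most $\varepsilon+6\eta/\varepsilon=3\varepsilon$. The total error is at most $8\varepsilon$, and we rescale $\varepsilon$.

For $r\ge3$ we use induction. View $W$ as a map $B:(\mathbb{R}^d)^{\otimes(r-1)}\to\mathbb{R}^d$, and let $Y=Z$ be the convex hull of the products $x_1\otimes\dots\otimes x_{r-1}$. A uniform estimate on these products extends to their hull by averaging. The induction hypothesis therefore supplies the learner in Lemma 8, with $q=\kappa d^{r-1}$.

Apply that lemma with $X=X_r$. Estimate each $By_l$ by a vector $\hat z_l$ with error at most $\varepsilon^2/3$, and predict $\sum_lc_l(y)\langle x_r,\hat z_l\rangle$. The error is at most $2\varepsilon$, and the cost is $\tilde O(\kappa d^r+d^2)$. □

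### 4.4. From multilinear forms to kernels

*Proof of Theorem 5, part 2.* Let $f_j$ be the homogeneous part of $f$ of degree $j$. By Cauchy–Schwarz, $\sum_j|f_j(x)|\le1$ and $\sum_{j>r}|f_j(x)|\le\alpha_{r+1}$. It suffices to learn $f_0,\dots,f_r$, each with margin $(\varepsilon-\alpha_{r+1})/(r+1)$. The constant $f_0$ is learned by querying the origin.

Fix $1\le j\le r$ and let $K=\lceil\log^2d\rceil$. For polynomials of degree at most $K$, Markov's derivative inequality bounds the coefficient of $s^j$ by $(4K^2)^j$ times the supremum on $[0,1/2]$. By duality, this coefficient is the integral against a signed measure on $[0,1/2]$ of total variation at most $(4K^2)^j$.

Apply this measure to $s\mapsto f(sx)$, whose terms of degree above $K$ sum to at most $2^{-K}$ in absolute value. This recovers $f_j(x)$ to within $(4K^2)^j2^{-K}$. Next use the polarization identity
$$\sqrt{p_j}\,\langle W_j,x_1\otimes\dots\otimes x_j\rangle=\frac{j^j}{j!}\sum_{S\subseteq[j]}(-1)^{j-|S|}f_j\Big(\frac1j\sum_{i\in S}x_i\Big).$$
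Every point involved lies in $\mathcal K$, because $\mathcal K$ is convex and contains the origin.

The left side is thus within $\Gamma2^{-K}$ of the integral of $f$ against a known signed measure of total variation at most $\Gamma=O(K^{2j})$. Sample from this measure, make one query, and round randomly. The result is a sign whose mean is within $2^{-K}$ of the multilinear form of $\sqrt{p_j}\,W_j/\Gamma$.

Over polynomially many queries, these signs can be coupled with unbiased ones, with failure probability $o(1)$. Apply part 1, or Lemma 3 when $j=1$, with the margin divided by $\Gamma$. Amplify the confidence and sum over $j$. The total cost is $\tilde O(\kappa(\mathcal K)d^r)$. □

## 5. Query Complexity Lower Bound

**Theorem 9.** *Fix $r\ge2$ and let $d$ be large.*

1. *For a fixed kernel and fixed $\varepsilon<\alpha_r/2$, some round symmetric convex body requires $\Omega(d^{r+1/2}/\log^{2r+2}d)$ queries for the kernel problem.*
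2. *For fixed $\varepsilon<1/2$ and $\log n\ge2\log^2d$, some round sets of size at most $n$ require $\Omega(d^r\min\{\log n,\sqrt d\}/\log^{2r+2}d)$ queries for the multilinear problem.*

The hard domains are built from a random pool. The learner does gain information about the hidden vector, but the pool is too sparse to offer a query that exploits it.

### 5.1. A pool with no useful query

Let $m$ be large and $\log^2m\le\ell\le\sqrt m$. Put $\nu=3m^{-1/4}$ and $L=\log m$.

**Lemma 10.** *There is a set $\Theta\subset\mathbb{R}^m$ of size $\lceil e^\ell\rceil$ with the following properties.*

1. *Every $\vartheta\in\Theta$ has $(1-\nu)\sqrt m\le|\vartheta|\le(1+\nu)\sqrt m$.*
2. *If $0\preceq D\preceq I$ and $\operatorname{tr}D\le\ell$, at most $m^3$ members of $\Theta$ have $\vartheta^\top D\vartheta>10\ell$.*
3. *For every set defined by three polynomial inequalities of degree at most two, its frequency in $\Theta$ is within $e^{-\ell/3}$ of its standard Gaussian measure.*

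*Proof.* Take independent standard Gaussian vectors. We show that each property holds with probability $1-o(1)$. Property 1 follows from Gaussian concentration and a union bound.

For fixed $D$, the inequality of Laurent & Massart (2000) states that
$$\Pr\big[g^\top Dg>\operatorname{tr}D+2|D|\sqrt s+2\|D\|s\big]\le e^{-s}.$$
With $s=2\ell$, the threshold is at most $8\ell$. The probability that more than $m^3$ samples exceed $8\ell$ is therefore at most $(2e^{-\ell})^{m^3}$. The admissible matrices have a $1/m$-net in operator norm of size at most $(3m)^{m^2}$. By property 1, moving to the net changes each quadratic form by at most $2$. A union bound gives property 2.

The sets in property 3 have VC dimension $O(m^2)$. The VC inequality bounds the expected maximal deviation by $O(me^{-\ell/2})$, and Markov's inequality completes the proof. □

Fix such a set $\Theta$. Let $X$ consist of the vectors $\pm\vartheta/((1+\nu)\sqrt m)$ for $\vartheta\in\Theta$, together with the signed coordinate vectors. This set is round and has at most $5e^\ell$ points.

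**Lemma 11.** *Let $\vartheta$ be uniform in $\Theta$, and let $N\le m^{r+1}$. An algorithm adaptively chooses $x_t\in\operatorname{conv}X$ and $\gamma_t\in\mathbb{R}$, subject to $\sum_{t\le N}\gamma_t^2\le\ell/(8L^2)$. It observes $\gamma_t\langle\vartheta,x_t\rangle+z_t$, where the $z_t$ are independent standard Gaussians. Then*
$$\Pr\big[\,|\langle\vartheta,x_t\rangle|>L\text{ for some }t\le N\big]=o(1).$$

*Proof.* We may assume that the algorithm is deterministic. Call $t$ *bad* if $|\langle\vartheta,x_t\rangle|>L$.

**A Gaussian prior.** Keep $X$ fixed, but first let $\vartheta$ be a fresh standard Gaussian. After $t$ observations its posterior is $N(\mu_t,I-D_t)$, where
$$D_t=I-\Big(I+\sum_{s\le t}\gamma_s^2x_sx_s^\top\Big)^{-1}.$$
These matrices increase with $t$, lie between $0$ and $I$, and have trace at most $\ell$. For each $v\in X$, the process $\langle v,\mu_t\rangle$ is a martingale. Its increments are conditionally Gaussian with variances $v^\top(D_t-D_{t-1})v$.

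Let $\sigma_v$ be the last $t\le N$ with $v^\top D_tv\le10\ell/m$. This is a stopping time, because $D_{t+1}$ is known at time $t$. The exponential martingale inequality gives
$$\Pr\Big[\max_{t\le\sigma_v}|\langle v,\mu_t\rangle|>7\Big]\le2e^{-49m/(20\ell)}\le2e^{-2\ell}.$$
The last step uses $\ell\le\sqrt m$. A union bound over $X$ costs at most $10e^{-\ell}$.

After $\sigma_v$, the remaining variance is at most one. Given the history up to $\sigma_v$, the martingale later moves by more than $L/3$ with probability at most $2e^{-L^2/18}\mathbf 1[\sigma_v<N]$. By property 2, on every run at most $2m^3+2m$ points have $\sigma_v<N$. Summing over $v$, we find that with probability $1-e^{-\Omega(L^2)}$,
$$|\langle v,\mu_t\rangle|\le7+L/3\qquad\text{for all }t\text{ and all }v\in\operatorname{conv}X.$$
Finally, $\langle x_t,\vartheta-\mu_{t-1}\rangle$ is conditionally a centered Gaussian of variance at most one. Hence each $t$ is bad with probability $e^{-\Omega(L^2)}$ under the Gaussian prior.

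**The finite prior.** Let $\Lambda_t(\vartheta)$ be the likelihood ratio of the first $t-1$ observations against pure noise. For a fixed transcript, $\log\Lambda_t$ is a quadratic polynomial in $\vartheta$. Under the true $\vartheta$,
$$\log\Lambda_t=\sum_{s<t}\big(b_sz_s+b_s^2/2\big),\qquad b_s=\gamma_s\langle\vartheta,x_s\rangle.$$
Before the first bad index, $\sum b_s^2\le\ell/8$. By the same martingale inequality, the probability that $\Lambda_t>e^{\ell/4}$ at the first bad index is at most $e^{-\ell/8}$.

For a fixed $t$, write $\mathbf E_0$ for expectation under pure noise. Then
$$\Pr[t\text{ bad},\ \Lambda_t\le e^{\ell/4}]=\mathbf E_0\int_0^{e^{\ell/4}}\Pr_{\vartheta\in\Theta}\big[u<\Lambda_t(\vartheta)\le e^{\ell/4},\ \langle\vartheta,x_t\rangle^2>L^2\big]\,du.$$
By property 3, replacing $\Theta$ with the Gaussian prior changes this by at most $e^{-\ell/12}$. After the replacement, it is at most $e^{-\Omega(L^2)}$ by the first part. Summing over $t\le N$ proves the lemma. □

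### 5.2. The hard functions

*Proof of Theorem 9.* In both parts, a query has a constant number $b$ of blocks $x^{(i)}\in\operatorname{conv}X$. Draw $\vartheta_1,\dots,\vartheta_b$ independently and uniformly from $\Theta$. Let $\theta_i\in X$ be their normalizations, and put $s_i=\langle\theta_i,x^{(i)}\rangle$.

For part 2, take $b=r$, $m=d$, $\ell=\min\{\log n-2,\sqrt d\}$ and $X_1=\dots=X_r=X$. Let $f=s_1\cdots s_r$. Its maximum is $1-o(1)$.

For part 1, take $m=\lfloor d/b\rfloor$ and $\ell=\sqrt m$. Let $\mathcal K$ consist of the points of the unit ball whose first $b$ blocks of length $m$ lie in $\operatorname{conv}X$. This body is symmetric and convex. It contains all coordinate vectors, so it is round. Define
$$f=\frac1{\alpha_r}\sum_{j=r}^bp_j\,b^{-j/2}\sum_{i_1,\dots,i_j\text{ distinct}}s_{i_1}\cdots s_{i_j}.$$
Let $\theta=(\theta_1,\dots,\theta_b,0)/\sqrt b\in\mathcal K$. The tensor $W_j$ of $f$ is obtained from $(\sqrt{p_j}/\alpha_r)\theta^{\otimes j}$ by setting some entries to zero. Thus $f$ has norm at most one. As $d$ grows,
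$$f(\theta)\to\frac1{\alpha_r}\sum_{j=r}^bp_j\frac{b(b-1)\cdots(b-j+1)}{b^j}.$$
This limit exceeds $2\varepsilon$ for a large enough constant $b$.

In both parts, then, $\max f\ge2\varepsilon+2c$ for a constant $c>0$. Moreover, $f$ is a polynomial in the $s_i$ with bounded coefficients, it is affine in each $s_i$, and all its monomials have degree at least $r$.

Call block $i$ of a query *quiet* if $|\langle\vartheta_i,x^{(i)}\rangle|\le L$, and call the query quiet if all its blocks are. At a quiet query, $f=o(1)$. Append an approximate maximizer of $\hat f$ as a final query. When the learner succeeds, this query has $f\ge c$ and is not quiet. It suffices to show that, for a small constant $c'$, a learner with
$$N\le c'\ell m^r/L^{2r+2}$$
queries makes only quiet ones with probability $1-o(1)$.

Let the true responses be signs with mean $f(x)$. Consider a second oracle that draws $f(x)+z/L$ with $z$ standard Gaussian, clips it to $[-1,1]$, and rounds it randomly to a sign. At a quiet query, the two response distributions differ by $e^{-\Omega(L^2)}$. We may therefore use the second oracle up to the first query that is not quiet, at a total cost of $o(1)$ in probability.

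Fix $i$ and condition on all the hidden vectors except $\vartheta_i$. At each query, $f=u+vs_i$ with $u$ and $v$ known. If the other blocks are quiet, then $|v|=O((L/\sqrt m)^{r-1})$. The response can thus be simulated from one observation in Lemma 11, with $x_t=x^{(i)}$ and
$$\gamma_t=\frac{Lv}{(1+\nu)\sqrt m},\qquad \gamma_t^2=O(L^{2r}/m^r).$$
If another block is not quiet, record $x^{(i)}$ with $\gamma_t=0$ and stop.

For small $c'$ this simulation obeys the budget of Lemma 11. Hence, with probability $1-o(1)$, block $i$ is quiet in every query up to and including the first query that is not quiet. A union bound over the $b$ blocks completes the proof. □

## 6. Conclusions and Open Questions

For polynomial kernels of fixed degree $r\ge2$ and a sufficiently small constant margin, hard-margin active regression on normalized convex domains has worst-case query complexity $\tilde\Theta(d^{r+1/2})$. The same exponent governs multilinear regression on normalized product pools. Adaptivity saves a polynomial factor over the worst-case non-adaptive cost, and the hardest domains are polynomially harder than the ball.

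Several questions remain. Does the exponent survive without the normalization, which Lemma 8 uses in an essential way? What is the exponent for a polynomial kernel on an arbitrary finite pool, where polarization is unavailable? What is the exact dependence on $\varepsilon$ when it shrinks with $d$? Finally, the searches in Lemma 8 may take exponential time, and it would be useful to know which domains admit the same query bound with an efficient algorithm.
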